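\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Error correction by the energy saving Hebb rule\\ in nearly regular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heerema and van Leeuwen showed that their energy saving learning rule drives a diluted network to a pseudo-inverse solution, for which the learned patterns are fixed points. We prove that independent random patterns become attractors, and we bound their radius of attraction from below in terms of the wiring alone.

The wiring may be any fixed directed graph without loops on $N$ neurons, in which each neuron has at least $n\ge C\ln N$ adaptable inputs and $O(n)$ inputs and outputs in all. The thresholds are bounded, and the initial weights vanish or are independent, centred and $O(n^{-1/2})$. The number of patterns may be $(1-\delta)n$ for any fixed $\delta>0$.

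With high probability, every sweep of the dynamics, in any order of updating, halves the number of errors. This holds for all sets of errors up to half the size at which densely interconnected groups of neurons first occur. In dense networks and in sufficiently good expanders the radius is therefore proportional to $N$. On lattices, parallel updating corrects a number of errors proportional to $N$ if they are evenly spread.

The bound on the load and the order $\ln N$ of the connectivity are optimal for this rule, and there are networks for which the bound on the radius is attained up to a constant factor.
\end{abstract}

\section{Introduction}

This article is concerned with the question whether a network that has learned a set of patterns can also recall them. Storage requires that the patterns be fixed points of the dynamics. Recall requires that a damaged pattern be repaired. In a partially connected network the second property depends on the way the neurons are wired.

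Heerema and van Leeuwen \cite{HL} derived, from a principle of minimal use of energy, the learning rule
\be\label{rule}
\Delta w_{ij}=\eta_i\,[\kappa-(h_i-\theta_i)(2\xi_i-1)]\,(2\xi_i-1)\,\xi_j .
\ee
Here $w_{ij}$ is the weight of an adaptable synapse from $j$ to $i$, and $\xi_i\in\{0,1\}$, $h_i$ and $\theta_i$ are the activity, potential and threshold of neuron $i$. The number $\kappa>0$ is a stability margin, and $\eta_i$ is a learning rate. Their main theorem, which extends work of Diederich and Opper \cite{DO} to diluted networks, says that repeated presentation of $p$ patterns leads to a modified pseudo-inverse solution. Every pattern is then a fixed point. The theorem needs certain correlation matrices to be invertible, so that $p$ cannot exceed the number $n$ of adaptable inputs of a neuron. The margin $\kappa$ is meant to provide basins of attraction, but their size is not estimated.

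We strengthen this theorem from storage to recall. Let $s_\varepsilon$ be the largest number such that, in every group of at most $s_\varepsilon$ neurons, a member receives on average at most $\varepsilon n$ inputs from the group. Our main result reads
\be\label{main}
\text{radius of attraction of every pattern}\ \ge\ \lfloor s_\varepsilon/2\rfloor ,
\qquad p\le(1-\delta)n ,
\ee
where $\varepsilon>0$ depends neither on $n$ nor on the number $N$ of neurons. It holds with high probability for independent random patterns of any fixed mean activity. The network is prescribed in advance. It has no self-connections, it has $n\ge C\ln N$, and all its in- and out-degrees are $O(n)$. The thresholds must be $O(\kappa)$, and the initial weights must vanish or be independent, centred and $O(\kappa n^{-1/2})$. The errors and the order of updating may be chosen by an adversary who knows the weights. Some restriction on the patterns is unavoidable, since two stored patterns that are close to each other cannot both have large basins.

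The pseudo-inverse rule for fully connected networks was studied in \cite{PGD,KS,VP}. Kanter and Sompolinsky \cite{KS} investigated its retrieval properties by methods of statistical physics and by simulation. Dembo \cite{Dembo} proved attraction of most of a Hamming sphere for spectral schemes with $O(N/\ln N)$ random patterns. Most rigorous work on recall concerns the outer-product rule. For that rule, Koml\'os and Paturi \cite{KP1} obtained exact recall from a linear number of arbitrary errors when $p<N/(4\ln N)$. If $p$ is proportional to $N$, residual errors must be tolerated \cite{KP1,Newman,Stojnic}.

The results closest to (\ref{main}) are those of Koml\'os and Paturi \cite{KP2} and of L\"owe and Vermet \cite{LV}, for the outer-product rule on a prescribed undirected graph. For an $n$-regular graph, theorem 3.3 of \cite{LV} gives exact recall of order $n/\ln N$ patterns, with a radius proportional to $N$, under parallel updating. It assumes that the non-trivial eigenvalues of the graph have modulus at most $cn/\ln N$. With the iterative rule (\ref{rule}) both logarithms disappear: $(1-\delta)n$ patterns are recalled exactly, and it suffices that the second eigenvalue be at most $\varepsilon n/2$. In addition, (\ref{main}) covers directed graphs, graphs without a spectral gap, and sequential updating. We do not cover the strongly irregular graphs that are also treated in \cite{LV}.

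The model and the precise statements are given in section~\ref{model}. In section~\ref{conv} we estimate the speed of learning and isolate the fluctuating part of the limiting weights.

The main difficulty is met in section~\ref{fluct}. Each neuron inverts its own correlation matrix, and all these matrices are built from the same patterns. Since the wiring is fixed, it supplies no independence. We show that, outside an event of small probability, every linear combination of the fluctuating parts nevertheless has a Gaussian tail.

In section~\ref{sparse} we deduce that a sparsely interconnected group of neurons acts only weakly on itself. Recall follows in section~\ref{retrieval}, by a comparison of old and new errors in the manner of \cite{KP1}. Section~\ref{limits} shows in which respects the result is optimal. Two auxiliary lemmas are proved in the appendices. As in \cite{HL}, no sign constraints, bounds on the learned weights or transmission delays are imposed.

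\section{Network model and main result}\label{model}

Throughout, $a,\delta\in(0,1)$ and $B\ge1$ are fixed. The letters $c,C$ denote positive constants, which may change from line to line and depend only on $a,\delta,B$ unless we say otherwise. The symbol $\|\cdot\|$ is the Euclidean or the operator norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

\paragraph{Architecture}
Neuron $i$ has a set $I_i\subset\{1,\ldots,N\}$ of inputs, and $w_{ij}=0$ for $j\notin I_i$. Only the weights with $j$ in a subset $V_i\subset I_i$ are adaptable. These sets are not random. We suppose that, for all $i$ and $j$,
\be\label{arch}
i\notin I_i,\qquad |V_i|\ge n,\qquad |I_i|\le Bn,\qquad |\{l: j\in I_l\}|\le Bn .
\ee
A set $U$ of neurons is called \emph{$\varepsilon$-sparse} if
\be
e(U):=\sum_{i\in U}|I_i\cap U|\le\varepsilon n|U| .
\ee
Thus $s_\varepsilon$ is the largest integer $s\le N$ such that all sets of at most $s$ neurons are $\varepsilon$-sparse. Since $e(U)\le|U|^2$, a set of at most $\varepsilon n$ neurons is always $\varepsilon$-sparse.

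Two neurons are \emph{adjacent} if one is an input of the other. This defines an undirected graph with degrees at most $2Bn$. The \emph{neighbourhood} of a neuron consists of the neuron and those adjacent to it.

\paragraph{Dynamics}
In a \emph{sweep}, each neuron $i$ is updated once, at a time $t_i$. The state $x\in\{0,1\}^N$ changes into $x'$, where $x_i'=1$ if and only if
\be\label{dyn}
\sum_{j:\,t_j<t_i}w_{ij}x_j'+\sum_{j:\,t_j\ge t_i}w_{ij}x_j>\theta_i .
\ee
Equal times give parallel updating, and distinct times give sequential updating. The times are arbitrary and may differ from sweep to sweep. The weights are held fixed during a sweep.

\paragraph{Patterns and initial weights}
The bits $\xi_j^\mu$ of the patterns $\xi^1,\ldots,\xi^p$ are independent and equal to $1$ with probability $a$. The initial weights $w_{ij}(0)$ have mean zero and are independent of each other and of the patterns; they may all vanish. The thresholds are not random. We suppose that
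\be\label{data}
1\le p\le(1-\delta)n,\qquad |\theta_i|\le B\kappa,\qquad |w_{ij}(0)|\le B\kappa/\sqrt n .
\ee
The stability coefficients are $\gamma_i^\mu=(h_i^\mu-\theta_i)(2\xi_i^\mu-1)$, where $h_i^\mu=\sum_jw_{ij}\xi_j^\mu$. If they are all positive, every pattern is fixed by every sweep.

\paragraph{Learning}
In a \emph{learning cycle} each pattern is presented once, and (\ref{rule}) is applied for all $i$ and all $j\in V_i$. The order may vary from cycle to cycle. We admit both the non-local and the local rule of \cite{HL}, that is,
\be\label{eta}
\eta_i=\Big(\sum_{j\in V_i}\xi_j\Big)^{-1}
\qquad\text{or}\qquad
\eta_i=\frac{\omega_i}{a|V_i|},\quad \frac1B\le\omega_i\le2-\frac1B .
\ee

\begin{theorem}\label{th1}
There are $\varepsilon,c,C>0$, depending only on $a,\delta,B$, with the following property. In the model above, assume (\ref{arch}), (\ref{data}), (\ref{eta}) and $n\ge C\ln N$. With probability at least $1-\rme^{-cn}$, the following hold for all orders of presentation.
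\begin{enumerate}
\item[(i)] The weights converge to the pseudo-inverse solution (\ref{limit}) below, for which all $\gamma_i^\mu=\kappa$.
\item[(ii)] At every moment after $Cp^2\ln n$ learning cycles, and in the limit, all $\gamma_i^\mu\ge\kappa/2$. Moreover, every sweep takes every state at Hamming distance $s\le s_\varepsilon/2$ from a pattern to a state at distance at most $s/2$ from that pattern.
\end{enumerate}
\end{theorem}

A state with $1\le s\le s_\varepsilon/2$ errors is thus restored exactly within $1+\log_2s$ sweeps.

Suppose first that $n\ge(1-d)N$ for a fixed dilution $d<1$. The upper bounds in (\ref{arch}) then hold automatically with $B\ge1/(1-d)$, and $s_\varepsilon\ge\lfloor\varepsilon n\rfloor$. So the radius is proportional to $N$, whichever connections have been removed.

Suppose next that the sets $I_i=V_i$ describe an undirected $n$-regular graph whose second largest eigenvalue is at most $\varepsilon n/2$. Splitting the indicator of $U$ into a constant and a part of mean zero gives
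\be\label{expander}
e(U)\le n|U|^2/N+\varepsilon n|U|/2,\qquad\text{so that}\qquad s_\varepsilon\ge\lfloor\varepsilon N/2\rfloor .
\ee
The radius is again proportional to $N$, although $n$ may be as small as $C\ln N$.

In networks with only short-range connections $s_\varepsilon$ may be of order $n$. Many more errors can then be corrected if they are spread out.

\begin{theorem}\label{th2}
Assume the model of theorem~\ref{th1}. Assume also that, for each neuron, the neurons within graph distance two of it can be covered by $D$ neighbourhoods. There are $\rho,c,C>0$, depending only on $a,\delta,B,D$, such that for $n\ge C\ln N$ the following holds with probability at least $1-\rme^{-cn}$, at every moment after $Cp^2\ln n$ cycles and in the limit. If a state differs from a pattern in at most $s\le\rho n$ places of each neighbourhood, then after one parallel sweep it differs in at most $s/2$ places of each neighbourhood.
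\end{theorem}

An example is a periodic lattice of fixed dimension $k$ in which $I_i\cup\{i\}$ is a cube centred at $i$, with $D=2^k$. If the neurons are corrupted independently with probability $\rho/(12B)$, Chernoff's bound shows that the condition on the state holds with probability at least $1-N(\rme/4)^{\rho n}$.

In the proofs we rescale the weights and thresholds so that $\kappa=1$. The assumption $n\ge C\ln N$ allows us to take $n$ large and to absorb fixed powers of $N$ into factors $\rme^{-cn}$.

\section{Convergence of the weights}\label{conv}

Let $X$ be the $p\times N$ matrix with entries $\xi_j^\mu$. Let $Z$ have entries $\xi_j^\mu-a$ and columns $\zeta_j$. A subscript $J$ on $X$ or $Z$ means that the columns outside $J$ are replaced by zero.

Tikhomirov's theorem \cite[theorem 1]{Tikh} implies the following. If $m$ is large and $m/p$ is at least a fixed number greater than one, a $p\times m$ matrix of independent bits of mean $a$ has smallest singular value at least $c\sqrt m$, except with probability $\rme^{-cm}$. Hence there is $\lambda=\lambda(a,\delta)>0$ such that
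\be\label{smin}
\Prob\big(X_JX_J^T\succeq\lambda n\,\mathrm{Id}\big)\ge1-\rme^{-cn}
\qquad\text{for each fixed $J$ with } |J|\ge(1-\delta/2)n .
\ee
A $p\times m$ matrix, $p\le m$, with independent centred entries bounded by one has norm at most $C\sqrt m$, except with probability $2\rme^{-m}$ \cite[theorem 4.4.5]{Ver}. Together with Hoeffding's inequality, these facts give an event $\mathcal G_0$ of probability at least $1-\rme^{-cn}$, determined by $X$, on which for all $i,\mu$
\be\label{G0}
X_{V_i}X_{V_i}^T\succeq\lambda n\,\mathrm{Id},\qquad
\|Z_{I_i}\|\le C\sqrt n,\qquad
\Big|\frac{\sum_{j\in V_i}\xi_j^\mu}{a|V_i|}-1\Big|\le\frac1{4B}.
\ee
The first matrix is $N$ times the reduced correlation matrix of \cite{HL}. For the rest of this section we work on $\mathcal G_0$.

\paragraph{The pseudo-inverse solution}
Write $w_i\in\R^N$ for the weights of neuron $i$, and $\one\in\R^p$ for the vector of ones. The equations $\gamma_i^\mu=1$ read
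\be\label{linear}
Xw_i=y_i,\qquad y_i:=2\zeta_i+(\theta_i+2a-1)\one .
\ee
Let $P_i$ be the Moore--Penrose inverse of $X_{V_i}$. The solution found in \cite{HL} is
\be\label{limit}
w_i(\infty)=w_i(0)+P_i\big(y_i-Xw_i(0)\big).
\ee
We have $\|P_i\|\le(\lambda n)^{-1/2}$. Let $v$ be the indicator vector of $V_i$ divided by $a|V_i|$. Then $\one=X_{V_i}v-Z_{V_i}v$, and $P_iX_{V_i}$ is an orthogonal projection. This gives the first of the bounds
\be\label{Pbounds}
\|P_i\one\|\le C/\sqrt n,\qquad
\|P_iX_{I_i}\|\le a\|P_i\one\|\sqrt{Bn}+\|P_i\|\,\|Z_{I_i}\|\le C ,
\ee
and the second follows from it. In particular $\|w_i(\infty)-w_i(0)\|\le C$.

\paragraph{Speed of learning}
The rule is a relaxed Kaczmarz iteration \cite{Kac}, and the following estimate is standard. The difference $\chi=w_i-w_i(\infty)$ lies in the row space of $X_{V_i}$. Let $\phi_\mu$ be the $\mu$-th row of this matrix, normalized to length one. Presentation of pattern $\mu$ replaces $\chi$ by $\chi-\omega r_\mu\phi_\mu$, where $r_\mu=\ip{\phi_\mu}{\chi}$. By (\ref{eta}) and (\ref{G0}), the factor $\omega$ lies between $1/(2B)$ and $2-1/(2B)$. So $\|\chi\|^2$ decreases by $\omega(2-\omega)r_\mu^2\ge r_\mu^2/(2B)$.

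If $\chi_0$ is the value at the start of a cycle, then $|\ip{\phi_\mu}{\chi_0}|\le2\sum_\nu|r_\nu|$, where the sum runs over that cycle. Therefore
\[
\frac\lambda B\|\chi_0\|^2\le\sum_\mu\ip{\phi_\mu}{\chi_0}^2\le4p^2\sum_\mu r_\mu^2 .
\]
Each cycle thus multiplies $\|\chi\|^2$ by at most $1-\lambda/(8B^2p^2)$. This proves part (i) of theorem~\ref{th1}. After $Cp^2\ln n$ cycles, and from then on, $\|\chi\|\le1/(2\sqrt{Bn})$, which implies $\gamma_i^\mu\ge1/2$.

We now define
\be\label{Y}
u_i=P_i\zeta_i,\qquad \tilde u_i=(\mathrm{Id}-P_iX_{I_i})\,w_i(0),\qquad Y_{ij}=2u_{ij}+\tilde u_{ij}.
\ee
By (\ref{linear})--(\ref{Pbounds}), at all moments considered in the theorems,
\be\label{split}
w_{ij}=Y_{ij}+\Omega_{ij},\qquad \sum_j\Omega_{ij}^2\le C/n .
\ee
Both terms vanish for $j\notin I_i$. The matrix $Y$ depends neither on the moment nor on the order of presentation.

\section{Fluctuations of the weights}\label{fluct}

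We call a random vector $W$ \emph{$\Gamma$-subgaussian} if $\Prob(|\ip vW|>\Gamma\sqrt q)\le2\rme^{-q}$ for all unit vectors $v$ and all $q>0$. Matrices are here regarded as vectors of their entries. The property is preserved by coordinate projections, by changes of sign of coordinates, and by multiplication with the indicator of an event. A sum of subgaussian vectors, dependent or not, is subgaussian, and the constants add up to an absolute factor.

Our aim is to show that $Y$ is $Cn^{-1/2}$-subgaussian on an event of high probability. We use three known facts, in which the constants are absolute. The superscript $(k)$ indicates that bit $k$ has been flipped.

\begin{enumerate}
\item[(F1)] For a function $f$ of independent bits and $q\ge2$,
\[
\|(f-\E f)_+\|_q\le2\sqrt q\,\Big\|\Big(\sum_k(f-f^{(k)})_+^2\Big)^{1/2}\Big\|_q .
\]
This follows from \cite[theorem 2]{BBLM}.

\item[(F2)] Let $W$ be a $\Gamma$-subgaussian matrix of size at most $N\times N$, supported on a fixed set with at most $k$ positions in each row and column. Then $\E\|W\|\le C\Gamma(\sqrt k+\sqrt{\ln N})$. Indeed, Talagrand's comparison theorem \cite{Tal}, \cite[section 8.6]{Ver} bounds $\E\|W\|$ by $C\Gamma$ times the expected norm of a standard Gaussian matrix with that support. The latter is at most $C(\sqrt k+\sqrt{\ln N})$ by Bandeira and van Handel \cite[theorem 3.1]{BvH}.

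\item[(F3)] Let $W\in\R^m$ be $\Gamma$-subgaussian, and let $\mathcal F\subset\{0,1\}^m$ have Vapnik--Chervonenkis dimension at most $k$, with $k\ge1$. With probability at least $1-2\rme^{-q}$,
\[
\max_{f\in\mathcal F}|\ip fW|\le C\Gamma\sqrt m\,(\sqrt k+\sqrt q) .
\]
This is Dudley's inequality combined with the covering bound for such classes \cite[theorems 8.1.6 and 8.3.18]{Ver}.
\end{enumerate}

We shall also need tail bounds far below $\rme^{-n}$, whereas our estimates of sensitivity fail with probability $\rme^{-cn}$. The next lemma, proved in appendix~\ref{appA}, overcomes this by discarding one exceptional set for all directions $v$ at once.

\begin{lemma}\label{lemA}
Let $\psi$ be a vector-valued function of $m$ independent bits of mean $a$. Let $\Gamma>0$ and $R\ge1$, and suppose that $\|\psi\|\le R\Gamma$ everywhere. Suppose that on a set $\mathcal A$ one has $\sum_k\ip v{\psi-\psi^{(k)}}^2\le\Gamma^2$ for all unit vectors $v$. Then there is a set $\mathcal A_*$ such that $(\psi-\E\psi)1_{\mathcal A_*}$ is $5\Gamma$-subgaussian and
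\[
\Prob(\mathcal A_*^c)\le\frac{8(mR)^3}{\min(a,1-a)}\,\Prob(\mathcal A^c).
\]
\end{lemma}

\subsection{Change of one bit}\label{onebit}

Put $L=1+1/\lambda$. Let $\beta\le\min\{\delta/2,1/(256L^4)\}$ be a positive constant, to be fixed below. For a set $U$ of neurons write $O_j=\{i\in U:j\in V_i\}$. We call $U$ \emph{thin} if
\be
|V_i\cap U|\le\beta n,\qquad |O_j|\le\beta n\qquad\text{for all } i,j .
\ee

Fix a non-empty thin set $U$. By (\ref{smin}), except with probability $\rme^{-cn}$, the columns outside $U$ satisfy $X_{V_i\setminus U}X_{V_i\setminus U}^T\succeq\lambda n\,\mathrm{Id}$ for all $i\in U$. In this subsection and the next we condition on such a value of these columns. The remaining random bits are the $\xi_j^\mu$ with $j\in U$. For every value of them, $A_i=X_{V_i}/\sqrt n$ satisfies $A_iA_i^T\succeq\lambda\,\mathrm{Id}$.

For $i\in U$ put $g_i=(A_iA_i^T)^{-1}\zeta_i/\sqrt n$, so that $u_i=A_i^Tg_i$. The vector $\psi_i=(u_i,g_i)\in\R^N\times\R^p$ solves
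\be\label{saddle}
K_i\psi_i=\begin{pmatrix}0\\ \zeta_i/\sqrt n\end{pmatrix},\qquad
K_i=\begin{pmatrix}-\mathrm{Id}&A_i^T\\ A_i&0\end{pmatrix}.
\ee
The eigenvalues of the symmetric matrix $K_i$ are $-1$ and $(-1\pm\sqrt{1+4x})/2$, where $x\ge\lambda$ runs over the eigenvalues of $A_iA_i^T$. Hence $\|K_i^{-1}\|\le L$ and $\|\psi_i\|\le L$.

Let $\psi=(\psi_i)_{i\in U}$. Let $H=(u_{ij})_{i,j\in U}$, and let $G_j$ be the matrix with rows $g_i$, $i\in O_j$. We set
\be
M=\max\Big\{\|H\|,\ \max_{j\in U}\|G_j\|\Big\},\qquad\text{so that}\qquad M\le\|\psi\|\le L\sqrt N .
\ee

Now flip the bit $\xi_j^\mu$, $j\in U$, which changes it by $\pm1$. Let $\hat e_j$ and $\hat f_\mu$ be the basis vectors belonging to the two factors of $\R^N\times\R^p$, and put $E_{\mu j}=\hat e_j\hat f_\mu^T+\hat f_\mu\hat e_j^T$. The matrix $K_i$ changes by $\pm n^{-1/2}E_{\mu j}$ if $i\in O_j$, and is unchanged otherwise. The right-hand side of (\ref{saddle}) changes by $\pm n^{-1/2}\delta_{ij}\hat f_\mu$. Since $u_{ij}=0$ for $j\notin V_i$, we obtain the exact formula
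\be\label{flip}
\begin{aligned}
\psi_i^{(\mu j)}-\psi_i&=\mp n^{-1/2}\big(K_i^{(\mu j)}\big)^{-1}b_i^{\mu j},\\
b_i^{\mu j}&:=1_{\{i\in O_j\}}\,g_{i\mu}\hat e_j+(u_{ij}-\delta_{ij})\hat f_\mu .
\end{aligned}
\ee

Let $v=(v_i)_{i\in U}$ be a unit vector. Put $z_i=K_i^{-1}v_i=(z_i',z_i'')$, so that $\sum_i\|z_i\|^2\le L^2$. The resolvent identity turns (\ref{flip}) into
\be\label{twoterms}
\ip v{\psi^{(\mu j)}-\psi}
=\mp\frac1{\sqrt n}\sum_{i\in U}\ip{z_i}{b_i^{\mu j}}
+\frac1n\sum_{i\in O_j}\big\langle\big(K_i^{(\mu j)}\big)^{-1}E_{\mu j}z_i,\,b_i^{\mu j}\big\rangle .
\ee
We regard the two sums as vectors indexed by $(\mu,j)$ and estimate their Euclidean norms. The first sum equals
\[
\sum_{i\in O_j}z_{ij}'\,g_{i\mu}+\sum_{i\in U}z_{i\mu}''\,(u_{ij}-\delta_{ij}).
\]
Use $\|G_j\|\le M$ for each $j$ in the first part, and $\|H-\mathrm{Id}\|\le M+1$ for each $\mu$ in the second. This bounds the norm of the first sum by $L(2M+1)$.

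For the second sum in (\ref{twoterms}) we have $\sum_{i\in O_j}\|b_i^{\mu j}\|^2\le2M^2$ for each $(\mu,j)$, and
\[
\sum_\mu\sum_{j\in U}\sum_{i\in O_j}\|E_{\mu j}z_i\|^2
\le\sum_{i\in U}\big(p\|z_i'\|^2+|V_i\cap U|\,\|z_i''\|^2\big)\le nL^2 .
\]
By the Cauchy--Schwarz inequality its norm is at most $L^2M\sqrt{2n}$. We conclude that, for all values of the bits and all unit vectors $v$,
\be\label{gradient}
\Big(\sum_\mu\sum_{j\in U}\ip v{\psi^{(\mu j)}-\psi}^2\Big)^{1/2}\le\frac{4L^2(1+M)}{\sqrt n}.
\ee

\subsection{A thin set of neurons}

We next use (\ref{gradient}) to bound $M$ itself. Let $f$ be the maximum of $\ip v\psi$ over a compact set of unit vectors. If $v$ attains the maximum at a given value of the bits, then $(f-f^{(\mu j)})_+\le|\ip v{\psi-\psi^{(\mu j)}}|$ at that value. So (F1) gives
\be\label{moment}
\|(f-\E f)_+\|_q\le8L^2\sqrt{q/n}\;\|1+M\|_q\qquad(q\ge2).
\ee
This applies to $f=M$. At $q_*=n/(256L^4)$ the coefficient on the right is $1/2$, and therefore
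\be\label{Mq}
\|1+M\|_{q_*}\le2\bar M,\qquad \bar M:=1+\E M .
\ee
We may assume that $\beta n\ge\max(2,\ln N)$.

\paragraph{The matrices $G_j$}
Let $\E_l$ denote averaging over column $l\in U$, and put $\Delta_l=1-\E_l$. These are commuting orthogonal projections in $L^2$. There are no self-connections, so $K_i$ does not depend on column $i$. By (\ref{saddle}) this gives $\E_i\psi_i=0$. Consequently $\E\psi=0$ and
\[
\E\ip{\psi_i}{\psi_l}=\E\ip{\Delta_i\psi_i}{\Delta_l\psi_l}=\E\ip{\Delta_l\psi_i}{\Delta_i\psi_l}.
\]
The Efron--Stein inequality within each column, together with (\ref{flip}), yields
\[
\sum_{l\in U}\E\|\Delta_l\psi_i\|^2
\le\frac{L^2}{4n}\,\E\Big[|V_i\cap U|\,\|g_i\|^2+p\,(\|u_i\|^2+1)\Big]\le L^4 .
\]
For a unit vector $\tau\in\R^U$, the inequality $2\ip xy\le\|x\|^2+\|y\|^2$ now gives
\be\label{second}
\E\Big\|\sum_i\tau_i\psi_i\Big\|^2\le\sum_i\tau_i^2\sum_l\E\|\Delta_l\psi_i\|^2\le L^4 .
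\ee

For each $j$ take a $\frac12$-net of the unit sphere of $\R^{O_j}$ with at most $5^{\beta n}$ points. Then $\max_j\|G_j\|$ is at most twice the maximum of the functions $f=\|\sum_i\tau_ig_i\|$, with $\tau$ in one of the nets. There are at most $N5^{\beta n}\le(5\rme)^{\beta n}$ such functions, and each has mean at most $L^2$ by (\ref{second}). The $L^q$ norm of a maximum of $k$ variables is at most $k^{1/q}$ times the largest of their norms. Taking $q=\beta n\le q_*$ in (\ref{moment}) and using (\ref{Mq}), we get
\be\label{EG}
\E\max_j\|G_j\|\le2L^2+160\,\rme\,L^2\sqrt\beta\,\bar M .
\ee

\paragraph{The matrix $H$}
By (\ref{Mq}), the set $\mathcal A=\{1+M\le6\bar M\}$ has probability at least $1-3^{-q_*}$. By (\ref{gradient}), lemma~\ref{lemA} applies with
\[
\Gamma=24L^2\bar M/\sqrt n,\qquad R=N,\qquad m\le N^2 .
\]
It provides a set $\mathcal A_*$ with $\Prob(\mathcal A_*^c)\le\rme^{-cn}$ such that $H1_{\mathcal A_*}$ is $5\Gamma$-subgaussian. Since $U$ is thin, (F2) applies with $k=\beta n$. It gives
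\be\label{EH}
\E\|H\|\le C'L^2\sqrt\beta\,\bar M+L\sqrt N\,\rme^{-cn},
\ee
with $C'$ absolute. The last term is at most one.

Adding (\ref{EG}) and (\ref{EH}), we find
\[
\bar M\le4L^2+(C'+160\,\rme)L^2\sqrt\beta\,\bar M .
\]
We now fix $\beta$ so small that the coefficient of $\bar M$ on the right is at most $1/2$. This is possible because $L$ does not depend on $\beta$. As $\bar M$ is finite, it follows that $\bar M\le8L^2$, and so $\Gamma\le C/\sqrt n$.

These bounds are uniform in the columns on which we conditioned. For each thin $U$ there is therefore an event $\mathcal G_U$, of unconditional probability at least $1-\rme^{-cn}$, such that $(u_{ij})_{i,j\in U}1_{\mathcal G_U}$ is $Cn^{-1/2}$-subgaussian.

\subsection{The whole network}

Colour the neurons independently and uniformly with $\lceil8B/\beta\rceil$ colours. A given set of at most $Bn$ neurons contains more than $\beta n/2$ of a given colour with probability at most $(\rme/4)^{\beta n/2}$. By (\ref{arch}) and a union bound, there is a colouring for which the union of any two colour classes is thin. Fix one. It cuts the matrix $(u_{ij})$ into a bounded number of blocks, each of which is covered by the preceding subsection.

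It remains to treat $(\tilde u_{ij})$. Given $X\in\mathcal G_0$, this matrix is the image of the initial weights under a linear map of norm at most $C$, by (\ref{Pbounds}). Hoeffding's inequality and (\ref{data}) show that it is $Cn^{-1/2}$-subgaussian.

Let $\mathcal G$ be the intersection of $\mathcal G_0$ with the events $\mathcal G_U$ for all unions $U$ of two colour classes. We have proved that
\be\label{subg}
\Prob(\mathcal G)\ge1-\rme^{-cn},\qquad Y1_{\mathcal G}\ \text{ is $Cn^{-1/2}$-subgaussian.}
\ee

\section{Sparse sets of neurons}\label{sparse}

Fix $\varepsilon\in(0,1)$. From now on $c$ and the required lower bound on $n/\ln N$ may depend on $\varepsilon$. The constants in the estimates of this section do not. We want to bound sums of the form
\be\label{form}
\sum_{i,j\in U}\tau_i\,w_{ij}\,\sigma_j\,1_{\{t_j<t_i'\}},\qquad
\tau,\sigma\in\{0,\pm1\}^U,\quad t,t'\in\R^U,
\ee
for all $\varepsilon$-sparse sets $U$ simultaneously. There are too many such sets for a direct union bound. As in the work of Bilu and Linial on random signs \cite{BL}, we pass to connected sets. In addition, we sort these by their minimal degree.

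An \emph{$r$-cluster} is a connected set of neurons each of which is adjacent to at least $r$ others in the set. The following count is proved in appendix~\ref{appB}.

\begin{lemma}\label{lemB}
Under (\ref{arch}), for each integer $r\ge1$ there are at most $N(240Bn/r)^k$ $r$-clusters of $k$ neurons.
\end{lemma}

The \emph{$r$-core} $U^{[r]}$ is the largest subset of $U$ in which every neuron is adjacent to at least $r$ others. It is obtained by repeatedly deleting a neuron that is adjacent to fewer than $r$ of the remaining ones. Below, $r$ runs over the powers $1,2,4,\ldots$ that do not exceed the maximal degree.

\paragraph{One cluster}
Let $Q$ be an $r$-cluster, and put $k=|Q|$ and $k'=|Q\setminus Q^{[2r]}|$. Let $\partial_rQ$ be the set of ordered adjacent pairs in $Q$ whose members are not both in $Q^{[2r]}$. The deletion procedure shows that $|\partial_rQ|\le4rk'$.

The indicators in (\ref{form}) record which of certain linear forms in the $2k$ variables $t,t'$ are positive. They therefore form a class of Vapnik--Chervonenkis dimension at most $2k$. For fixed $r,Q,\tau,\sigma$ we apply (F3) and (\ref{subg}) with
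\[
q=\varepsilon n+k\ln(4320Bn/r).
\]
There are $9^k$ choices of $\tau,\sigma$. By lemma~\ref{lemB} the probabilities of failure add up to at most $\sum_{r,k}2N2^{-k}\rme^{-\varepsilon n}\le2N^2\rme^{-\varepsilon n}$. Hence, with probability at least $1-\rme^{-cn}$, the event $\mathcal G$ occurs and for all $r,Q,\tau,\sigma,t,t'$
\be\label{cluster}
\begin{aligned}
\Big|\sum_{(i,j)\in\partial_rQ}\tau_iY_{ij}\sigma_j1_{\{t_j<t_i'\}}\Big|
&\le C\sqrt{\frac{rk'}n}\,\Big(\sqrt{\varepsilon n}+\sqrt{k\ln(4320Bn/r)}\Big)\\
&\le C\sqrt\varepsilon\,(r+k')+Ck\,(r/n)^{1/3}.
\end{aligned}
\ee
The rest of the proof is deterministic and takes place on this event.

\paragraph{All clusters of a sparse set}
Let $U$ be $\varepsilon$-sparse. Consider the pairs $(r,Q)$ in which $Q$ is a connected component of $U^{[r]}$. For them $Q^{[2r]}=Q\cap U^{[2r]}$, so the sets $\partial_rQ$ partition the ordered adjacent pairs in $U$. We sum the three terms of (\ref{cluster}) over these $(r,Q)$.

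The sets $Q\setminus Q^{[2r]}$ are disjoint, so $\sum k'\le|U|$.

The pairs $(r,Q)$ form a forest, in which the children of $(r,Q)$ are the pairs $(2r,Q')$ with $Q'\subset Q$. The sets at its leaves are disjoint. Along the path from a leaf $(r,Q)$ to its root, the first entries add up to less than $2r<2|Q|$. Every pair lies on such a path, so $\sum r\le2|U|$.

For fixed $r$, the sizes $k$ add up to $|U^{[r]}|$. Counting adjacent pairs gives $r|U^{[r]}|\le2e(U)\le2\varepsilon n|U|$. Summing two geometric series, we obtain
\[
\sum k\,(r/n)^{1/3}\le|U|\sum_r\min\Big(1,\frac{2\varepsilon n}r\Big)\Big(\frac rn\Big)^{1/3}\le C\varepsilon^{1/3}|U| .
\]

Finally, the term $\Omega$ in (\ref{split}) contributes at most
\[
\sum_{i,j\in U}|\Omega_{ij}|\le C\sum_{i\in U}\sqrt{|I_i\cap U|/n}\le C\sqrt{|U|\,e(U)/n}\le C\sqrt\varepsilon\,|U| .
\]
Altogether there is a constant $C_0=C_0(a,\delta,B)$ such that
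\be\label{key}
\Big|\sum_{i,j\in U}\tau_i\,w_{ij}\,\sigma_j\,1_{\{t_j<t_i'\}}\Big|\le C_0\,\varepsilon^{1/3}|U|
\ee
for every $\varepsilon$-sparse $U$, all $\tau,\sigma,t,t'$ as in (\ref{form}), and all moments considered in the theorems. Taking $t'$ large shows that (\ref{key}) also holds without the indicator.

\section{Retrieval of the patterns}\label{retrieval}

Let a sweep take $x$ to $x'$, and put $\sigma=x-\xi^\mu$ and $\sigma'=x'-\xi^\mu$. Since $\gamma_i^\mu\ge1/2$, neuron $i$ can be wrong after its update only if its potential is displaced by at least $1/2$ in the wrong direction. By (\ref{dyn}), $\sigma_i'\ne0$ therefore implies
\be\label{wrong}
\sigma_i'\sum_jw_{ij}\Big(\sigma_j-\sigma_j1_{\{t_j<t_i\}}+\sigma_j'1_{\{t_j<t_i\}}\Big)\ge\frac12 .
\ee
The patterns themselves are fixed, so we need only consider integers $s\ge1$.

\subsection{Arbitrary errors}

Choose $\varepsilon\in(0,1)$ with $24C_0\varepsilon^{1/3}\le1$. Let $S$ be the support of $\sigma$, with $|S|=s\le s_\varepsilon/2$. Suppose that more than $s/2$ neurons are wrong after the sweep. Let $T$ consist of the first $\lfloor s/2\rfloor+1$ of them in the order of updating, with ties broken arbitrarily.

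The set $U=S\cup T$ has at most $2s$ elements, so it is $\varepsilon$-sparse. For $i\in T$, all non-zero terms in (\ref{wrong}) have $j\in U$, because every new error made before time $t_i$ belongs to $T$. Sum (\ref{wrong}) over $i\in T$ and apply (\ref{key}) to each of the three terms. This gives
\[
\frac s4<\frac{|T|}2\le3C_0\varepsilon^{1/3}\cdot2s\le\frac s4 ,
\]
a contradiction. The proof of theorem~\ref{th1} is complete.

\subsection{Evenly spread errors}

Now choose $\varepsilon\in(0,1)$ with $4(D+1)C_0\varepsilon^{1/3}\le1$, and put $\rho=\varepsilon/(D+1)$. Suppose that, after a parallel sweep, the neighbourhood of a neuron $l$ contains a set $T$ of $\lfloor s/2\rfloor+1$ errors. Let $U$ consist of $T$ and the old errors within distance two of $l$. Then $|U|\le(D+1)s\le\varepsilon n$, so $U$ is $\varepsilon$-sparse.

For parallel updating only the first term of (\ref{wrong}) is present, and for $i\in T$ it involves only $j\in U$. By (\ref{key}),
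\[
\frac s4<\frac{|T|}2\le C_0\varepsilon^{1/3}(D+1)s\le\frac s4 .
\]
This contradiction proves theorem~\ref{th2}.

\section{Limits of storage and retrieval}\label{limits}

\paragraph{The load}
Let $p\ge|V_i|+k$ for some $i$, with $k\ge1$. Condition on the initial weights and on all columns of $X$ except column $i$. Equation (\ref{linear}) can be solved by changing the adaptable weights only if column $i$ lies in a given affine subspace of dimension at most $|V_i|$. A point of that subspace is determined by a suitable set of at most $|V_i|$ coordinates. A solution therefore exists with probability at most $\max(a,1-a)^k$. So $1-\delta$ cannot be replaced by $1+\delta$ in theorem~\ref{th1}. This limit concerns the equations $\gamma_i^\mu=\kappa$ which the rule solves, and not the weaker inequalities $\gamma_i^\mu>0$.

\paragraph{The connectivity}
In any network obeying (\ref{arch}), a greedy choice gives at least $N/(Bn+1)^2$ neurons for which the sets $I_i\cup\{i\}$ are disjoint. If all inputs of such a neuron are silent in $\xi^1$, its output is determined by $\theta_i$ alone. With probability at least $\min(a,1-a)(1-a)^{Bn}$, the inputs are silent and this output differs from $\xi_i^1$. These events are independent. If $n\le c\ln N$ with $c$ small, one of them occurs with probability tending to one as $N\to\infty$. No weights can then store $\xi^1$. Hence the order $\ln N$ is necessary for every architecture in our class.

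\paragraph{The radius}
The obstruction here is the one noted in \cite{LV}. Let the network be a disjoint union of graphs of the kind used in (\ref{expander}), each with $m$ neurons. Then $s_\varepsilon\ge\lfloor\varepsilon m/2\rfloor$. Let $p\ge2$, and take the state that equals $\xi^2$ on one component and $\xi^1$ elsewhere. It is a fixed point within distance $m$ of $\xi^1$. On $\mathcal G_0$ it differs from $\xi^1$, since the rows of each $X_{V_i}$ are linearly independent. The radius is thus less than $m$, and (\ref{main}) gives its correct order for these networks.

We do not claim that $s_\varepsilon$ gives the order of the radius in every network. Nor have we determined the best dependence of $\varepsilon$ on $a$, $\delta$ and $B$.

\section{Summary}

For random patterns, and under the conditions of section~\ref{model}, the fixed points produced by the energy saving rule are attractors at every load $p\le(1-\delta)n$. This is so for the local and the non-local rule, after finitely many learning cycles, and on every prescribed network that obeys (\ref{arch}) with $n\ge C\ln N$. The radius is at least $\lfloor s_\varepsilon/2\rfloor$, which is proportional to $N$ for dense networks and for sufficiently good expanders.

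Two estimates carry the proof. By (\ref{subg}), the fluctuating parts of the pseudo-inverse weights obey the tail bounds of independent weights of size $n^{-1/2}$, outside an event of small probability. By (\ref{key}), such weights cannot sustain errors within a sparsely interconnected group of neurons.

\appendix

\section{Concentration outside an exceptional set}\label{appA}

We prove lemma~\ref{lemA}. The integration of entropy along a semigroup is the method of Otto and Villani \cite{OV}; see \cite{EM} for a discrete version. We combine it with a truncation of the gradient.

Let $\Pi_t$ be the self-adjoint Markov semigroup that resamples each bit at rate one. Let $\E_k$ denote averaging over bit $k$, and let $D_kf$ be the value of $f$ with this bit equal to $1$ minus its value with the bit equal to $0$. Then
\[
\frac{d}{dt}\E[f\,\Pi_tg]=-\mathcal E(f,\Pi_tg),\qquad
\mathcal E(f,g)=a(1-a)\sum_k\E[D_kf\,D_kg].
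\]
Let $\mathcal B$ be the set of points within Hamming distance one of $\mathcal A^c$. Its probability is at most $2m\,\Prob(\mathcal A^c)/\min(a,1-a)$. Put $t_*=\ln(2mR)$ and
\[
\mathcal A_*=\Big\{\int_0^{t_*}\Pi_t1_{\mathcal B}\,dt\le\frac1{2mR}\Big\}.
\]
Markov's inequality gives $\Prob(\mathcal A_*^c)\le2mR\,t_*\Prob(\mathcal B)$, which implies the stated bound.

Fix a unit vector $v$ and put $F=\ip v\psi$. For a non-empty set $\mathcal D\subset\mathcal A_*$, let $g_t=\Pi_t1_{\mathcal D}/\Prob(\mathcal D)$. At time $t_*$ all bits have been resampled, except with probability at most $m\rme^{-t_*}$. Thus $|\Pi_{t_*}F-\E F|\le\Gamma$ everywhere, and
\be\label{A1}
\E[F\mid\mathcal D]-\E F\le\Gamma+\int_0^{t_*}\mathcal E(F,g_t)\,dt .
\ee

Write $D_kF=\Phi_k+\Phi_k'$, where $\Phi_k(x)=D_kF(x)$ if both $x$ and $x^{(k)}$ lie in $\mathcal A$, and $\Phi_k(x)=0$ otherwise. Neither part depends on bit $k$. Moreover, everywhere,
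\[
\sum_k\Phi_k^2\le\Gamma^2,\qquad |\Phi_k'|\le2R\Gamma\,1_{\mathcal B}.
\]
For $g>0$, let $\max_kg$ be the larger of the two values of $g$ as bit $k$ varies. Then
\be\label{A2}
a(1-a)\max\nolimits_kg\le\E_kg,\qquad (D_kg)^2\le(\max\nolimits_kg)\,D_kg\,D_k\ln g .
\ee

By the first inequality, the $\Phi_k'$ contribute to $\mathcal E(F,g_t)$ at most
\[
2mR\Gamma\,\E[1_{\mathcal B}g_t]=2mR\Gamma\,\E[\Pi_t1_{\mathcal B}\mid\mathcal D].
\]
Because $\mathcal D\subset\mathcal A_*$, the integral of this over $[0,t_*]$ is at most $\Gamma$.

Put $\mathcal I(t)=\mathcal E(g_t,\ln g_t)$ for $t>0$. By (\ref{A2}) and the Cauchy--Schwarz inequality, the $\Phi_k$ contribute at most
\[
\mathcal I(t)^{1/2}\Big(\E\Big[g_t\sum_k\Phi_k^2\Big]\Big)^{1/2}\le\Gamma\,\mathcal I(t)^{1/2}.
\]
The entropy $\mathcal H(t)=\E[g_t\ln g_t]$ has derivative $-\mathcal I$. Subadditivity of entropy for product measures and Jensen's inequality give
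\[
\mathcal H\le\sum_k\E\big[g_t(\ln g_t-\ln\E_kg_t)\big]\le\sum_k\E\big[g_t(\ln g_t-\E_k\ln g_t)\big]=\mathcal I .
\]
Hence $\sqrt{\mathcal I}\le-2(\sqrt{\mathcal H})'$ as long as $\mathcal H>0$, while $\mathcal I=0$ if $\mathcal H=0$. It follows that $\int\sqrt{\mathcal I}\,dt\le2\sqrt{\mathcal H(0)}$. Since $\mathcal H(0)=\ln(1/\Prob(\mathcal D))$, inequality (\ref{A1}) becomes
\[
\E[F\mid\mathcal D]-\E F\le2\Gamma\Big(1+\sqrt{\ln(1/\Prob(\mathcal D))}\Big).
\]

Take $\mathcal D=\mathcal A_*\cap\{F-\E F\ge2\Gamma(1+\sqrt q)\}$. If it is non-empty, the last inequality shows that $\Prob(\mathcal D)\le\rme^{-q}$. The same holds for $-F$. Finally, $2(1+\sqrt q)\le5\sqrt q$ for $q\ge\ln2$, and for smaller $q$ the subgaussian bound is trivial. This proves the lemma.

\section{The number of clusters}\label{appB}

We prove lemma~\ref{lemB} by counting spanning trees. The lower bound on their number is due, in sharper forms, to Alon \cite{Alon} and Kostochka \cite{Kos}. We reproduce a simple version of their argument.

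Let $Q$ be an $r$-cluster of $k$ neurons. For each of them fix $r$ adjacent neurons in $Q$, and draw an arrow to one of these, uniformly and independently. This gives a random map from $Q$ to itself without fixed points. A given neuron lies on a cycle of length exactly $\ell$ with probability at most $1/r$, since the last arrow must return to it. There are at most $k/r$ cycles longer than $r$. The expected number of cycles is therefore at most
\[
\sum_{\ell=2}^r\frac k{\ell r}+\frac kr\le\frac{k(1+\ln r)}r .
\]
So at least $r^k/2$ maps have at most $f=2k(1+\ln r)/r$ cycles.

For each such map, choose a root on every cycle and delete the arrow leaving it. Extend the resulting forest to a spanning tree of $Q$. The map can be recovered from the tree, the set of added edges, the set of roots and the images of the roots. Since $(1+\ln r)\ln r\le r$, a given tree arises from at most $2^{k-1}2^kr^f\le\frac12(4\rme^2)^k$ maps. Hence $Q$ has at least $(r/30)^k$ spanning trees.

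On the other hand, the whole network contains at most $N(8Bn)^k$ trees on $k$ neurons. Indeed, there are at most $4^k$ rooted plane trees of that size, $N$ positions for the root, and at most $2Bn$ positions for each further vertex. Different clusters have different spanning trees, so division gives the bound $N(240Bn/r)^k$.

\end{document}
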